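# Minimax Prediction of Instantaneous Volatility with Factors of Any Strength and Heavy-Tailed Martingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim (2025) predict the rest of a trading day's instantaneous volatility from a low-rank matrix indexed by day and intraday time. Their convergence theorem requires pervasive, well-separated factors and sub-Gaussian errors. We construct a predictor that needs no lower bound on any singular value and only a moment of order $p\in(1,2]$ for martingale difference errors. With $D$ days, $n$ intraday times, $n_1$ of them observed today, and spot estimation bias $\rho_m$, its uniform error is of order $\rho_m+n_1^{-(1-1/p)}+(\log n/D)^{1-1/p}$. This sharpens the earlier rate already for $p=2$, and it is minimax optimal when $n_1/n$ is bounded away from one. The predictor does not use $p$ and runs in polynomial time for bounded rank. We also show that the original predictor can be inconsistent under finite variance. If the errors are merely uncorrelated, no method can guarantee an error of smaller order than $n_1^{-1/4}$ for factors of arbitrary strength.

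## 1 Introduction

Intraday risk management calls for a forecast of volatility over the hours that remain before the close. High-frequency prices yield nonparametric estimates of instantaneous volatility (Figueroa-López and Wu, 2024), and its intraday patterns recur from day to day (Andersen and Bollerslev, 1997). Forecasts have usually exploited these patterns through parametric dynamics (Engle and Sokalska, 2012).

Choi and Kim (2025) instead treat the rest of the day as a missing block of a noisy low-rank matrix. With $m$ price observations per day, their Theorem 3.1 bounds the uniform error of their Structural Intraday-volatility Prediction (SIP) procedure by
$$
O_P\Big(\rho_m+m^{-1/4}+\frac{\varphi_D}{D}+\sqrt{\frac{\log D}{n_1}}+\frac{\varphi_n}{n_1}+\sqrt{\frac{\log n}{D}}\Big),\tag{1.1}
$$
where $\varphi_D$ and $\varphi_n$ measure error dependence. The proof uses the exact rank, singular values and gaps of order $\sqrt{nD}$, sub-Gaussian tails, and the restrictions $\varphi_D\sqrt{n_1}\le D$ and $\varphi_n\sqrt D\le n_1$. These conditions exclude both heavy-tailed volatility shocks and faint secondary patterns.

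The literature on missing blocks removes only part of these limitations.

- Bai and Ng (2021) give entrywise theory for strong factors.
- Choi and Yuan (2023), Yan and Wainwright (2024) and Bordino, Berrett and Klopp (2026) allow weaker factors, with independent light-tailed errors and a signal-to-noise condition.
- Agarwal et al. (2023) allow martingale dependence in principal component regression, with sub-Gaussian errors and a signal-to-noise condition.
- Zhu (2019) studies arbitrary factor strength under independent Gaussian errors. Without a leverage bound on the missing entry, consistency is then impossible for weak factors.
- Wang and Fan (2022) treat finite-variance errors when entries are missing at random.

To our knowledge, no existing bound for a missing block covers an arbitrary spectrum together with martingale dependence and infinite variance.

This paper obtains the minimax rate in that setting. For martingale difference errors with finite variance, our Sign-Weighted Intraday-volatility Prediction (SWIP) procedure replaces (1.1) by
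$$
O_P\Big(\rho_m+\frac1{\sqrt{n_1}}+\sqrt{\frac{\log n}{D}}\Big).\tag{1.2}
$$
The factors may have any strength, their number need only be bounded, and the two restrictions linking $D$ to $n_1$ disappear. The same procedure remains optimal when the variance is infinite. In exchange, we require the forecasting identity of the model to hold on past days as well as today. Theorem 3.3 shows that uncorrelated errors would not suffice.

The main difficulty is that a weak factor cannot be estimated consistently. Its estimate may then depend on the very errors it is used to average, because those errors can affect the distribution of all later data. We resolve this by constructing polynomially many *predictable* weight sequences that reproduce every factor up to the noise level.

Several ingredients are borrowed. Weighting past rows is the idea of synthetic control (Abadie, Diamond and Hainmueller, 2010), and representability along both dimensions appears in Arkhangelsky et al. (2021). Deshpande et al. (2018) use predictable weights in adaptive regression. We also use the cut norm (Frieze and Kannan, 1999; Alon and Naor, 2006), complete pivoting (Cortinovis, Kressner and Massei, 2020), and clipping at order statistics (Lugosi and Mendelson, 2021). The new step is the construction of the weight family and the proof of its spanning property, in Lemmas A.4 and A.5.

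Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Model Setup and Estimation Procedure

Put $N=D-1$ and $n_2=n-n_1\ge1$. For $f,g\in\mathbb R^{n_1}$ we use the normalized quantities $\langle f,g\rangle=f^\top g/n_1$ and $|f|_1=\sum_j|f_j|/n_1$. The vector norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are unnormalized. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. For an $N\times n_1$ matrix $M$ with rows $M_i$, let
$$
M[w,h]=\frac{w^\top Mh}{Nn_1},\qquad
\|M\|_\square=\max_{\|w\|_\infty,\|h\|_\infty\le1}M[w,h]=\max_{\|h\|_\infty\le1}\frac1N\sum_{i=1}^N|\langle h,M_i\rangle|.
$$
This version of the cut norm is attained at sign vectors. We set $\operatorname{sign}(0)=0$.

### 2.1 A Model Setup

On day $i$ the log price follows
$$
dX_{i,t}=b_{i,t}\,dt+\sigma_{i,t}\,dB_{i,t}+J_{i,t}\,dP_{i,t},\qquad t\in[0,1],
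$$
where $B$ is a Brownian motion and $P$ is a Poisson process. It is observed $m$ times a day with microstructure noise. Let $c_{i,j}=\sigma^2_{i,t_j}$ on a grid $t_1<\dots<t_n$. Let $\mathcal F_{i,j}$ be the information at time $t_j$ of day $i$, with $\mathcal F_{i,0}=\mathcal F_{i-1,n}$. We call $j\le n_1$ the morning and $j>n_1$ the afternoon.

Following Choi and Kim (2025), $c_{i,j}=a_{i,j}+e_{i,j}$, where $\mathbf A=(a_{i,j})_{D\times n}$ has low rank and
$$
E(c_{D,j}\mid\mathcal F_{D,n_1})=a_{D,j},\qquad j>n_1.\tag{2.1}
$$
A spot estimator gives $\hat c_{i,j}=c_{i,j}+\upsilon_{i,j}+\varsigma_{i,j}$, with martingale error $\upsilon_{i,j}$ and bias $\varsigma_{i,j}$. Writing $z_{i,j}=e_{i,j}+\upsilon_{i,j}$, we have
$$
\hat c_{i,j}=a_{i,j}+z_{i,j}+\varsigma_{i,j},
$$
and we take $z_{i,j}$ and $\varsigma_{i,j}$ to be $\mathcal F_{i,j}$-measurable. The data are all $\hat c_{i,j}$ except those of the afternoon of day $D$. A predictor $\tilde c$ is a function of these data, and its loss is
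$$
\mathcal L(\tilde c)=\max_{j>n_1}\big|\tilde c_{D,j}-E(c_{D,j}\mid\mathcal F_{D,n_1})\big|=\max_{j>n_1}|\tilde c_{D,j}-a_{D,j}|.
$$

Let $\hat\Sigma_{11}$, $\hat\Sigma_{12}$ and $\hat\Sigma_{21}$ collect the past mornings, the past afternoons and today's morning. SIP is the predictor $\hat\Sigma_{21}\hat V(\hat U^\top\hat\Sigma_{11}\hat V)^{-1}\hat U^\top\hat\Sigma_{12}$. Here $\hat U$ holds the leading left singular vectors of $[\hat\Sigma_{11}\ \hat\Sigma_{12}]$, and $\hat V$ holds the leading right singular vectors of the matrix of all $D$ mornings.

We write $x_i=(\hat c_{i,j})_{j\le n_1}$ and $a_i=(a_{i,j})_{j\le n_1}$. For $w\in\mathbb R^N$, put
$$
x(w)=\frac1N\sum_{i=1}^Nw_ix_i,\qquad a(w)=\frac1N\sum_{i=1}^Nw_ia_i.
$$

### 2.2 Sign-Weighted Intraday-volatility Prediction

Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any matrix $M$, returns sign vectors $w,h$ with $M[w,h]\ge\alpha\|M\|_\square$, where $\alpha>0$ is an absolute constant. Fix any measurable rule with this property. The procedure takes as inputs the upper bounds $r$ and $\mu$ of Assumption 3.1 below. Put $\ell=\lceil\log(nD)\rceil$ and $\nu=(r+1)^2\mu$.

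1. **Morning summaries.** For each $s\le N$, let $R_0$ be $\hat\Sigma_{11}$ with the rows after $s$ set to zero. For $l=1,\dots,r$, apply the rule to $R_{l-1}$ to obtain $(w_l,h_l)$, and set
$$
R_l=R_{l-1}-\frac{R_{l-1}h_lw_l^\top R_{l-1}}{w_l^\top R_{l-1}h_l}.
$$
If $R_{l-1}=0$, set $h_l=0$ and $R_l=0$ instead. Define the linear map $H_sf=(\langle h_1,f\rangle,\dots,\langle h_r,f\rangle)^\top$.

2. **Candidate weights.** For $1\le s\le t\le N$ and $q\in\{-N,\dots,N\}^r$, define $w^{s,t,q}\in\mathbb R^N$ by
$$
w_i^{s,t,q}=\mathbf 1\{s\le i\le t\}\operatorname{sign}(q^\top H_sx_i).
$$
Call this family $\mathcal W$, and let $\mathcal K=\nu\operatorname{conv}(\mathcal W)$.

3. **Matching today's morning.** Choose
$$
\hat w\in\arg\min_{w\in\mathcal K}\|H_N(x_D-x(w))\|_\infty.
$$

4. **Prediction.** For $j>n_1$, let $\hat T_j$ be the $(2\ell+1)$th largest of $|\hat c_{1,j}|,\dots,|\hat c_{N,j}|$, and let $\bar c_{i,j}$ be $\hat c_{i,j}$ clipped to $[-\hat T_j,\hat T_j]$. The SWIP predictor is
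$$
\tilde c_{D,j}=\frac1N\sum_{i=1}^N\hat w_i\bar c_{i,j}.
$$

**Remark 2.1.** For fixed $(s,t,q)$, the weight $w_i^{s,t,q}$ depends only on $x_1,\dots,x_i$, so it is $\mathcal F_{i,n_1}$-measurable. There are at most $N^2(2N+1)^r$ triples. Step 3 is a linear program, so the procedure runs in polynomial time for fixed $r$.

## 3 Asymptotic Properties

Let $r,\mu,K\ge1$, $p\in(1,2]$ and $\rho_m\in[0,1]$, and let $\varphi\in\{1,\dots,n_1\}$. Put $\gamma=1-1/p$.

**Assumption 3.1.**

(i) $\mathbf A$ is nonrandom, has rank at most $r$, and satisfies $\|\mathbf A\|_{\max}\le K$.

(ii) There are $w^*\in\mathbb R^N$ and $\beta_j\in\mathbb R^{n_1}$, $j>n_1$, with all entries in $[-\mu,\mu]$, such that $a_D=a(w^*)$ and $a_{i,j}=\langle\beta_j,a_i\rangle$ for all $i\le D$.

(iii) For $i\le D$ and $j\le n_1$, $E(z_{i,j}\mid\mathcal F_{i,(j-\varphi)\vee0})=0$ and $E|z_{i,j}|^p\le K^p$.

(iv) For $i\le N$ and $j>n_1$, $E(z_{i,j}\mid\mathcal F_{i,n_1})=0$. Moreover $E\bar V\le K^p$, where
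$$
\bar V=\max_{j>n_1}\frac1N\sum_{i=1}^NE(|z_{i,j}|^p\mid\mathcal F_{i,n_1}).
$$

(v) $E|\varsigma_{i,j}|\le\rho_m$ for $i\le D$ and $j\le n_1$. Also $E\bar\varsigma\le\rho_m$, where $\bar\varsigma=\max_{j>n_1}N^{-1}\sum_{i\le N}|\varsigma_{i,j}|$.

**Remark 3.1.** Condition (ii) restricts only the singular subspaces. Write $\mathbf A=\mathbf U\boldsymbol\Lambda\mathbf V^\top$, and suppose the rows of $\mathbf U$ and $\mathbf V$ satisfy $\|u_i\|^2\le\mu_0/D$ and $\|v_j\|^2\le\mu_0/n$, with $D\ge2\mu_0$. Suppose also that $G=\sum_{l\le n_1}v_lv_l^\top\succeq c(n_1/n)I$. Then (ii) holds with
$$
w_i^*=Nu_D^\top(I-u_Du_D^\top)^{-1}u_i,\qquad\beta_{j,l}=n_1v_j^\top G^{-1}v_l,\qquad\mu=\mu_0\max(2,1/c).
$$
Choi and Kim (2025) assume this incoherence. The bound on $G$ follows from the orders $\sqrt{nD}$ and $\sqrt{n_1D}$ that their proofs use for the singular values of $\mathbf A$ and of its morning columns. Some such condition is needed for identification: if $a_{i,j}=2+\xi_i\mathbf 1\{j>n_1\}$ with $\xi_i=\pm1$, the data do not depend on $\xi_D$.

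**Remark 3.2.** Suppose (2.1) holds on every day and at every forecast origin, as rolling use of the model presumes. Then $e_{i,j}$ is a martingale difference in calendar time. If $\upsilon_{i,j}$ is one as well, the centering conditions in (iii) and (iv) hold with $\varphi=1$. Larger $\varphi$ allows serial correlation within the morning. Dependence among the errors of one afternoon is unrestricted, and conditional moments may be unbounded and depend on the whole past.

Choi and Kim impose (2.1) only on day $D$, allow correlation across days, and use unconditional moment bounds. Their assumptions therefore do not formally imply ours. Conversely, we use none of their eigengap, sub-Gaussian, Gram matrix concentration or fourth moment conditions.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $2\ell<N$. Put*
$$
\psi=\rho_m+\Big(\frac{\varphi}{n_1}\Big)^{\gamma}+\Big(\frac{\log n}{D}\Big)^{\gamma}.
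$$
*There is a constant $C$, depending only on $(r,\mu,K)$, such that the SWIP predictor satisfies*
$$
P\{\mathcal L(\tilde c)>Cy\psi\}\le\frac2y+\frac2{nD}\qquad\text{for all }y\ge1.
$$
*In particular, if $D\to\infty$ and $\log n=o(D)$, then $\mathcal L(\tilde c)=O_P(\psi)$, uniformly over the singular values of $\mathbf A$.*

For $p=2$ and bounded $\varphi$ this is (1.2). The second term of $\psi$ is the cost of learning today's state, and the third is the cost of learning all afternoon columns at once. The martingale part of the spot estimation error is averaged along with the other errors, so $m$ enters only through the bias. The next theorem shows that each term is necessary, even with a single strong factor.

**Theorem 3.2.** *Let $\mu,K\ge2$ and $\log(n_2+1)\le N$. For every predictor $\tilde c$ there is a law satisfying Assumption 3.1, with $\mathbf A$ of rank one and entries in $[1,2]$, under which*
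$$
P\Big[\mathcal L(\tilde c)\ge\frac1{15}\Big\{\rho_m+\Big(\frac\varphi{n_1}\Big)^\gamma+\Big(\frac{\log(n_2+1)}D\Big)^\gamma\Big\}\Big]\ge\frac14.
$$
*If $p=2$ and $\varphi=1$, the law can be chosen so that the $z_{i,j}$ are independent and bounded by one.*

Thus $\psi$ is the minimax rate whenever $\log(n_2+1)\asymp\log n$, in particular when $n_1/n$ is bounded away from one. For $p=2$ and $\varphi=1$, weak factors, martingale dependence and heavy tails together cost only a constant factor relative to one strong factor with independent bounded errors.

SIP does not attain this rate.

**Proposition 3.1.** *Let $K\ge2$ and $n_2\ge2$. There is a law satisfying Assumption 3.1, with all $a_{i,j}=1$, independent errors and no bias, under which SIP with the correct rank has loss at least $n_2^{1/p}D^{-\gamma}/2$ with probability at least $1/e$.*

For $p=2$ and $n_1\asymp n_2\asymp D$, SIP can therefore be inconsistent, while SWIP has error $O_P(\sqrt{\log D/D})$.

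Our last result explains the conditional centering in (iv). Once pervasiveness is dropped, conditions on covariances, tails and the operator norm cannot replace it.

**Theorem 3.3.** *Let $r\ge2$, $\mu,K\ge3$, $p=2$, $\varphi=1$ and $\rho_m=0$. Delete the condition $E(z_{i,j}\mid\mathcal F_{i,n_1})=0$ from Assumption 3.1(iv). Require instead that the errors of the observed entries be marginally standard normal and pairwise uncorrelated, and that their matrix have operator norm $O_P(\sqrt n+\sqrt D)$. Let $n_1$ be even, $D\to\infty$ and $\log D=o(\sqrt{n_1})$. Then, over this class,*
$$
\liminf\ \inf_{\tilde c}\ \sup_P\ P\{\mathcal L(\tilde c)\ge(2n_1)^{-1/4}\}\ge\frac14.
$$

**Remark 3.3.** The proof of Theorem 3.1 uses (iii) only to bound the quantities $\delta$ and $\varepsilon$ in (A.1), so other forms of morning dependence are also covered. Suppose that the past morning errors have operator norm $O_P(\sqrt D+\sqrt{n_1})$. Suppose also that today's morning error vector $z_D$ satisfies $\|E(z_Dz_D^\top\mid\mathcal F_{D,0})\|\le\varphi_n$, with $\varphi_n\ge1$. Since $\|M\|_\square\le\|M\|/\sqrt{Nn_1}$, the $O_P$ statement then holds with $(\varphi/n_1)^\gamma$ replaced by $\sqrt{\varphi_n/n_1}$.

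## 4 Conclusion

We have determined the minimax rate for predicting the rest of the day's instantaneous volatility from spot estimates, for factors of any strength and martingale errors with a moment of any order in $(1,2]$. One polynomial-time procedure attains it for all such orders.

The results are theoretical, and the constants grow quickly with $r$. The lower bounds concern predictors built from the spot estimates. The optimal dependence on a growing rank, and adaptation to the leverage bound $\mu$, remain open.

## A Appendix

### A.1 Related Lemmas

Throughout A.1 and A.2, the hypotheses of Theorem 3.1 hold. The constants $C,C_0,C_1\ge1$ depend only on $(r,\mu,K)$, and $C$ may change between lines. Let $A_{11}$ have rows $a_1,\dots,a_N$, and define
$$
\delta=\|\hat\Sigma_{11}-A_{11}\|_\square+\frac KN,\qquad
\varepsilon=\|H_N(x_D-a_D)\|_\infty,\qquad
\zeta=\max_{j>n_1}\max_{w\in\mathcal W}\Big|\frac1N\sum_{i=1}^Nw_i(\bar c_{i,j}-a_{i,j})\Big|.\tag{A.1}
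$$
Lemmas A.1 and A.2 bound these three quantities. Lemmas A.3–A.5 are deterministic.

**Lemma A.1.** *Let $(\xi_l,\mathcal G_l)_{l\le Q}$ be martingale differences with finite $p$th moments, and put $V=\sum_lE(|\xi_l|^p\mid\mathcal G_{l-1})$. For $T>0$ and $\mathcal G_{l-1}$-measurable weights $|w_l|\le1$,*
$$
E\exp\Big\{T^{-1}\sum_lw_l\xi_l\mathbf 1\{|\xi_l|\le T\}-T^{-p}V\Big\}\le1,\tag{A.2}
$$
$$
E\exp\Big\{3\sum_l\mathbf 1\{|\xi_l|>T\}-20T^{-p}V\Big\}\le1.\tag{A.3}
$$
*If $E|\xi_l|^p\le K^p$ for all $l$, then for any $M$ such weight sequences,*
$$
E\max_w\Big|\frac1Q\sum_lw_l\xi_l\Big|\le3K\Big(\frac{\log 2M}{Q}\Big)^\gamma.\tag{A.4}
$$

*Proof.* Write $E_l$ for expectation given $\mathcal G_{l-1}$, and put $Y=T^{-1}w_l\xi_l\mathbf 1\{|\xi_l|\le T\}$. Since $E_l\xi_l=0$ and $1<p\le2$,
$$
E_lY\le T^{-p}E_l(|\xi_l|^p\mathbf 1\{|\xi_l|>T\}),\qquad
E_lY^2\le T^{-p}E_l(|\xi_l|^p\mathbf 1\{|\xi_l|\le T\}).
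$$
As $|Y|\le1$, we have $e^Y\le1+Y+Y^2$, so $E_le^Y\le\exp(T^{-p}E_l|\xi_l|^p)$. Iterated conditioning gives (A.2). In the same way, (A.3) follows from
$$
E_le^{3\mathbf 1\{|\xi_l|>T\}}\le1+(e^3-1)T^{-p}E_l|\xi_l|^p
$$
and $e^3-1<20$.

Apply (A.2) to each $\pm w$ and use Jensen's inequality. The expected maximum of the absolute truncated sums is then at most $T\log2M+T^{1-p}QK^p$. The discarded terms add at most $T^{1-p}QK^p$. Taking $T=K(Q/\log2M)^{1/p}$ gives (A.4). ∎

**Lemma A.2.** *For $y\ge1$, $P(\delta+\varepsilon+\zeta>Cy\psi)\le2/y+2/(nD)$.*

*Proof.* Split the morning columns into $\varphi$ residue classes modulo $\varphi$. Each class has $L\ge n_1/(2\varphi)$ columns. By (iii), its errors form a martingale difference sequence in calendar order.

For the past days, apply (A.4) to a class with $Q=NL$ and the $2^{N+L}$ weight sequences $w_ih_j$ given by sign vectors. For day $D$, apply it with $Q=L$ and the $r$ vectors defining $H_N$, which are $\mathcal F_{D,0}$-measurable. Averaging over the classes with weights $L/n_1$ and using (v), we obtain
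$$
E(\delta+\varepsilon+\bar\varsigma)\le3\rho_m+C(\varphi/n_1+1/N)^\gamma\le C\psi.
$$
By Markov's inequality, outside an event of probability at most $2/y$,
$$
\delta+\varepsilon+\bar\varsigma\le Cy\psi\qquad\text{and}\qquad\bar V\le yK^p.\tag{A.5}
$$

Fix $j>n_1$. By (iv) and Remark 2.1, Lemma A.1 applies to $\xi_i=z_{i,j}$, with $\mathcal G_{i-1}=\mathcal F_{i,n_1}$ and each weight sequence $w^{s,t,q}$. Take $T=K(20yN/\ell)^{1/p}\ge K$, so that $T^{-p}V\le\ell/20$ on (A.5).

Let $M=N^2(2N+1)^r$. Apply Markov's inequality to (A.2) at the level $\log(2nM)+\ell\le C\ell$, and to (A.3) at the level $2\ell$. Take union bounds over columns, triples and signs. Outside a further event of probability at most $2/(nD)$, all $j>n_1$ and $w\in\mathcal W$ satisfy
$$
\Big|\sum_iw_iz_{i,j}\mathbf 1\{|z_{i,j}|\le T\}\Big|\le CT\ell,\qquad\#\{i\le N:|z_{i,j}|>T\}\le\ell.\tag{A.6}
$$

At most $\ell$ indices $i$ have $|\varsigma_{i,j}|>N\bar\varsigma/\ell$. Together with (A.6), this gives $\hat T_j\le K+T+N\bar\varsigma/\ell$. Clipping changes at most $2\ell$ entries of the column. Hence
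$$
\bar c_{i,j}-a_{i,j}-z_{i,j}\mathbf 1\{|z_{i,j}|\le T\}
$$
equals $\varsigma_{i,j}$ except at no more than $3\ell$ indices, where its absolute value is at most $4T+N\bar\varsigma/\ell$. Therefore
$$
\zeta\le4\bar\varsigma+CT\ell/N\le4\bar\varsigma+Cy(\ell/N)^\gamma.
$$

If $D\le n^2$, then $\log D\le2\log n$. Otherwise $(\log D)/D\le D^{-1/2}\le1/n_1$. In both cases $(\ell/N)^\gamma\le C\psi$, and the lemma follows from (A.5). ∎

For $s\le N$, define the increasing symmetric convex compact sets
$$
\mathcal Z_s=\Big\{\frac1N\sum_{i\le s}w_ia_i:\ \|w\|_\infty\le1\Big\}.
$$
We always have $\|H_sf\|_\infty\le|f|_1$. The next lemma gives a converse on $\mathcal Z_s$. Its bound on the smallest pivot adapts the analysis of complete pivoting in Cortinovis, Kressner and Massei (2020) to the cut norm.

**Lemma A.3.** *For all $s\le N$ and $f\in\mathcal Z_s$, $|f|_1\le C_0(\|H_sf\|_\infty+\delta)$.*

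*Proof.* Let $M$ and $M_0$ be $\hat\Sigma_{11}$ and $A_{11}$ with the rows after $s$ set to zero. Then $R_0=M$, $\operatorname{rank}M_0\le r$ and $\|M-M_0\|_\square\le\delta$. As long as $R_{l-1}\ne0$, put
$$
\pi_l=R_{l-1}[w_l,h_l]\ge\alpha\|R_{l-1}\|_\square,\qquad
F_l(w)=\frac{R_{l-1}[w,h_l]}{\pi_l},\qquad
G_l(h)=\frac{R_{l-1}[w_l,h]}{\pi_l}.
$$
Both functionals are bounded by $1/\alpha$ on the unit cubes. After $k$ such steps,
$$
M[w,h]=\sum_{l\le k}\pi_lF_l(w)G_l(h)+R_k[w,h].\tag{A.7}
$$
By induction, $R_kh_b=0$ and $w_b^\top R_k=0$ for $b\le k$. Thus $(F_l(w_b))_{l,b\le k}$ and $(G_l(h_b))_{l,b\le k}$ are triangular, with unit diagonal and entries bounded by $1/\alpha$. For $k\le r+1$ their inverses have norm at most $C$.

We claim that $\|R_k\|_\square\le C\delta$ for some $0\le k\le r$. If a residual vanishes, take the first such $k$. Otherwise perform one more step, and consider the matrix $(M[w_b,h_{b'}])_{b,b'\le r+1}$. By (A.7), its smallest singular value is at least $\min_l\pi_l/C$. It differs entrywise by at most $\delta$ from the singular matrix $(M_0[w_b,h_{b'}])$, so that singular value is at most $(r+1)\delta$. Hence some $\pi_l\le C\delta$, and $k=l-1$ proves the claim.

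Fix this $k$ and $\|w\|_\infty\le1$. Evaluate (A.7) at $h_1,\dots,h_k$ and solve the triangular system. This gives $|\pi_lF_l(w)|\le C\max_{b\le r}|M[w,h_b]|$ for $l\le k$. Substituting back,
$$
M[w,h]\le C\max_{b\le r}|M[w,h_b]|+C\delta\qquad\text{for all }\|h\|_\infty\le1.
$$
Replacing $M$ by $M_0$ on both sides costs at most $C\delta$. Since $M_0[w,h]=\langle h,f\rangle$ for $f=N^{-1}\sum_{i\le s}w_ia_i$, maximizing over $h$ completes the proof. ∎

The following lemma shows that a boundedly small number of updates of the summaries is enough, whenever and at whatever strength the factors appear.

**Lemma A.4.** *The days $1,\dots,N$ can be partitioned into at most $(r+1)^2$ intervals $\{s,\dots,t\}$, each of which satisfies*
$$
|f|_1\le C_1(\|H_sf\|_\infty+\delta)\qquad\text{for all }f\in\mathcal Z_t.
$$

*Proof.* We use John's (1948) theorem: a symmetric convex body $B$ in a $d$-dimensional space contains a centered ellipsoid $\mathcal E$ with $B\subset\sqrt d\,\mathcal E$.

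Let $\mathcal V=\operatorname{span}(a_1,\dots,a_N)$, which has dimension at most $r$. The case $\mathcal V=\{0\}$ is trivial. Otherwise John's theorem gives a Euclidean norm $|\cdot|$ on $\mathcal V$ with $|f|_1\le|f|\le\sqrt r|f|_1$. In this norm, define
$$
d_k(s)=\min_{\mathcal S\subset\mathcal V,\ \dim\mathcal S<k}\ \max_{f\in\mathcal Z_s}\operatorname{dist}(f,\mathcal S),\qquad1\le k\le r+1,
$$
where $\mathcal S$ ranges over linear subspaces. These widths are nondecreasing in $s$ and nonincreasing in $k$, and $d_{r+1}(s)=0$.

Suppose $d_k(s)>0$, and apply John's theorem to $\mathcal Z_s$ in its span. If $e_k$ is the $k$th largest semi-axis of the ellipsoid, then $\mathcal Z_s$ lies within $\sqrt r\,e_k$ of the span of the first $k-1$ axes. So $e_k\ge d_k(s)/\sqrt r$, and
$$
\mathcal Z_s\text{ contains the centered ball of radius }d_k(s)/\sqrt r\text{ of a }k\text{-dimensional subspace.}\tag{A.8}
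$$

Put $\tau_l=(4C_0r)^l\delta$ for $0\le l\le r+1$. The set
$$
\{(k,l):1\le k\le r,\ 0\le l\le r+1,\ d_k(s)>\tau_l\}
$$
increases with $s$. It therefore takes at most $r(r+2)+1=(r+1)^2$ values. Partition the days into the intervals on which it is constant, and fix one of them, $\{s,\dots,t\}$.

One of the $r+1$ disjoint bands $(\tau_l,\tau_{l+1}]$, $0\le l\le r$, contains none of $d_1(s),\dots,d_r(s)$. For this band write $\tau=\tau_l$, so that $\delta\le\tau\le C\delta$. Let $k$ be the number of these widths that exceed $\tau$. Then $d_{k+1}(s)\le\tau$, and constancy gives $d_{k+1}(t)\le\tau$. So there is a subspace $\mathcal S$ of dimension at most $k$ whose orthogonal projection $\Pi$ satisfies
$$
|f-\Pi f|\le\tau\qquad\text{for all }f\in\mathcal Z_t.\tag{A.9}
$$
If $k=0$, this proves the lemma.

If $k\ge1$, then $d_k(s)>4C_0r\tau$. By (A.8), there is a $k$-dimensional subspace $\mathcal S'$ such that every $f\in\mathcal S'$ with $|f|=4C_0\sqrt r\,\tau$ belongs to $\mathcal Z_s$. Such an $f$ has $|f|_1\ge4C_0\tau$, so Lemma A.3 gives $\|H_sf\|_\infty\ge4\tau-\delta\ge3\tau$. Since $\mathcal Z_s\subset\mathcal Z_t$, (A.9) yields
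$$
\|H_s\Pi f\|_\infty\ge2\tau=\frac{|f|}{2C_0\sqrt r}.
$$
By homogeneity, $|f|\le2C_0\sqrt r\|H_s\Pi f\|_\infty$ on all of $\mathcal S'$. Hence $\Pi$ is injective on $\mathcal S'$, and it maps $\mathcal S'$ onto $\mathcal S$ by a dimension count. As $|\Pi f|\le|f|$, we obtain $|g|\le2C_0\sqrt r\|H_sg\|_\infty$ for all $g\in\mathcal S$.

Finally, for $f\in\mathcal Z_t$, (A.9) gives
$$
|f|_1\le|\Pi f|+\tau\le2C_0\sqrt r\,(\|H_sf\|_\infty+\tau)+\tau.
$$
Since $\tau\le C\delta$, the lemma follows. ∎

**Lemma A.5.** *There is $w^\circ\in\mathcal K$ with $|a_D-a(w^\circ)|_1\le C\delta$.*

*Proof.* Fix $\|h\|_\infty\le1$ and put $g_i=\langle h,a_i\rangle$. Let $\{s,\dots,t\}$ be an interval from Lemma A.4. By the minimax theorem for bi-affine functions on compact convex sets,
$$
\min_{\|b\|_1\le C_1}\max_{f\in\mathcal Z_t}\{\langle h,f\rangle-b^\top H_sf\}
=\max_{f\in\mathcal Z_t}\{\langle h,f\rangle-C_1\|H_sf\|_\infty\}\le C_1\delta.
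$$
By the definition of $\mathcal Z_t$, a minimizer $b$ satisfies $N^{-1}\sum_{i\le t}|g_i-b^\top H_sa_i|\le C_1\delta$.

Choose $q\in\{-N,\dots,N\}^r$ such that $b'=C_1q/N$ satisfies $\|b-b'\|_\infty\le C_1/N$. Then
$$
|(b-b')^\top H_sa_i|\le\frac{rC_1K}N\le rC_1\delta,\qquad
\frac1N\sum_{i\le N}|b'^\top H_s(x_i-a_i)|\le\|b'\|_1\delta\le rC_1\delta.
$$
With $g_i'=b'^\top H_sx_i$, it follows that $N^{-1}\sum_{i=s}^t|g_i-g_i'|\le C\delta$.

On the interval, $w_i^{s,t,q}=\operatorname{sign}(g_i')$. The inequality $g\operatorname{sign}(g')\ge|g|-2|g-g'|$ therefore gives
$$
\frac1N\sum_{i=s}^t|g_i|\le\langle h,a(w^{s,t,q})\rangle+C\delta\le\max_{w\in\mathcal W}\langle h,a(w)\rangle+C\delta.
$$
The maximum is nonnegative because $0\in\mathcal W$. Sum over the at most $(r+1)^2$ intervals, and use $a_D=a(w^*)$ and $\nu=(r+1)^2\mu$. This yields
$$
\langle h,a_D\rangle\le\frac\mu N\sum_{i=1}^N|g_i|\le\max_{w\in\mathcal K}\langle h,a(w)\rangle+C\delta.
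$$
As $h$ was arbitrary, a second use of the minimax theorem gives
$$
\min_{w\in\mathcal K}|a_D-a(w)|_1=\max_{\|h\|_\infty\le1}\min_{w\in\mathcal K}\langle h,a_D-a(w)\rangle\le C\delta.\qquad∎
$$

### A.2 Proof of Theorem 3.1

Every $w\in\mathcal K$ has $\|w\|_\infty\le\nu$, so $|x(w)-a(w)|_1\le\nu\delta$. Thus the objective in Step 3 differs from $\|H_N(a_D-a(w))\|_\infty$ by at most $\varepsilon+\nu\delta$. Comparing $\hat w$ with the vector $w^\circ$ of Lemma A.5,
$$
\|H_N(a_D-a(\hat w))\|_\infty\le|a_D-a(w^\circ)|_1+2\varepsilon+2\nu\delta\le C(\delta+\varepsilon).
$$
The vector $a_D-a(\hat w)=a(w^*-\hat w)$ lies in $(\mu+\nu)\mathcal Z_N$. Lemma A.3 then gives $|a_D-a(\hat w)|_1\le C(\delta+\varepsilon)$.

For $j>n_1$, Assumption 3.1(ii) implies
$$
\tilde c_{D,j}-a_{D,j}=\frac1N\sum_{i=1}^N\hat w_i(\bar c_{i,j}-a_{i,j})+\langle\beta_j,a(\hat w)-a_D\rangle.
$$
The first term is at most $\nu\zeta$ in absolute value, because $\hat w\in\nu\operatorname{conv}(\mathcal W)$. The second is at most $\mu|a_D-a(\hat w)|_1$ in absolute value. Hence, for every realization,
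$$
\mathcal L(\tilde c)\le C(\delta+\varepsilon+\zeta).
$$
Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.2

In the remaining proofs, $c_{i,j}=a_{i,j}$ and the filtration is generated by the spot estimates. Errors and biases are zero unless specified.

We use Le Cam's mixture argument. Suppose that $P_1,\dots,P_M$ have targets at sup-norm distance at least $2\Delta$ from the target of $P_0$. Suppose also that their likelihood ratios with respect to $P_0$ are independent under $P_0$, with second moments at most $M+1$. Then $\bar P=M^{-1}\sum_jP_j$ has $\chi^2(\bar P,P_0)\le1$, so the total variation distance is at most $1/2$.

Let $\Omega$ be the event that $\tilde c$ is at distance less than $\Delta$ from the target of $P_0$. Then $P_0(\Omega^c)+\bar P(\Omega)\ge1/2$. Hence $P_j\{\mathcal L(\tilde c)\ge\Delta\}\ge1/4$ for some $0\le j\le M$. The largest of the three terms in the theorem is at least a third of their sum, so it suffices to make $\Delta$ at least one fifth of each term in turn.

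Call a variable *$\pi$-active* if it equals $1+\pi^{-1/p}b$ with $b\sim\mathrm{Bernoulli}(\pi)$. Its mean is $1+\pi^\gamma\in[1,2]$, and its $p$th absolute central moment is at most $2\le K^p$. Such two-point laws are standard in lower bounds for mean estimation (Devroye et al., 2016). Every matrix below has identical rows or identical columns, with entries in $[1,2]$. So (i) and (ii) hold with constant vectors $w^*$ and $\beta_j$.

*The bias.* Under $P_0$, all $a_{i,j}=1$. Under $P_1$, row $D$ equals $1+\rho_m$ and $\varsigma_{D,j}=-\rho_m$. The data coincide, so $\Delta=\rho_m/2$.

*Today's morning.* All past entries equal one. Split today's morning into $Q=\lceil n_1/\varphi\rceil$ consecutive blocks of length at most $\varphi$, and put $\pi=1/(2Q)\ge\varphi/(4n_1)$. Under $P_0$, the observations are constant within blocks, the block values are independent and $\pi$-active, and row $D$ of $\mathbf A$ equals $1+\pi^\gamma$. Condition (iii) holds because time $j-\varphi$ precedes the block containing $j$.

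Under $P_1$, all entries equal one. The likelihood ratio has second moment $(1-\pi)^{-Q}\le2$. Hence $\Delta=\pi^\gamma/2\ge(\varphi/n_1)^\gamma/4$.

*The afternoon columns.* All morning entries equal one. Define $\pi$ by $(1-\pi)^{-N}=n_2+1$. Since $\log(n_2+1)\le N$, we have $\pi\ge\log(n_2+1)/(2N)$. Under $P_0$, the past afternoon observations are independent and $\pi$-active, and all afternoon columns of $\mathbf A$ equal $1+\pi^\gamma$.

Under $P_j$, $1\le j\le n_2$, the $j$th afternoon column of both $\mathbf A$ and the data is replaced by ones. The likelihood ratios are independent, with second moment $n_2+1$. Hence $\Delta=\pi^\gamma/2\ge\{\log(n_2+1)/D\}^\gamma/4$.

*Bounded errors.* Let $p=2$ and $\varphi=1$. Keep the bias construction. For the other two terms, let the observations be independent, with values in $\{1,2\}$ and means $a_{i,j}$, and let all $a_{i,j}=3/2$ under $P_0$. Raising the means of $Q$ observations by $\eta\le1/2$ gives a likelihood ratio with second moment $(1+4\eta^2)^Q\le e^{4Q\eta^2}$.

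Raise row $D$ with $4\eta^2=(\log2)/n_1$, or raise one of the $n_2$ afternoon columns with $4\eta^2=\log(n_2+1)/N$. Then $\Delta=\eta/2$ is at least one fifth of the corresponding term. ∎

### A.4 Proof of Proposition 3.1

Let all morning observations equal one. Put $\pi=1/(Nn_2)$, and let the past afternoon observations be $1-\pi^\gamma+\pi^{-1/p}b_{i,j}$, with independent $b_{i,j}\sim\mathrm{Bernoulli}(\pi)$. They are nonnegative with mean one, and Assumption 3.1 holds. With probability $(1-\pi)^{Nn_2-1}\ge1/e$, exactly one $b_{i,j}$ equals one, say at $(i_0,j_0)$.

Since $\hat V$ is a constant vector, rank-one SIP predicts $\sum_i\hat u_i\hat c_{i,j}/\sum_i\hat u_i$. Here $\hat u$ is the leading eigenvector of the Gram matrix of the past rows. That matrix has positive entries, so $\hat u$ can be taken positive by the Perron–Frobenius theorem.

Row $i_0$ of the data dominates every other row entrywise, and the same is then true of the Gram matrix. Hence $\hat u_{i_0}$ is the largest coordinate, and day $i_0$ receives weight at least $1/N$. The prediction at $j_0$ therefore exceeds one by at least
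$$
\frac{\pi^{-1/p}}N-\pi^\gamma=(n_2-1)(Nn_2)^{-\gamma}\ge\frac12n_2^{1/p}D^{-\gamma}.\qquad∎
$$

### A.5 Proof of Theorem 3.3

The construction uses the failure of identification in Gaussian errors-in-variables models (Reiersøl, 1950). Put $\Delta=(2n_1)^{-1/4}$ and $v_j=(-1)^j$ for $j\le n_1$. For $\theta\in\{-1,1\}$, $u\in\mathbb R^N$ and $u_D=1$, define
$$
a_{i,j}=\begin{cases}2+\Delta u_iv_j,&j\le n_1,\\ 2,&n_1<j<n,\\ 2+\theta\Delta u_i,&j=n.\end{cases}
$$
This matrix has rank at most two. The column part of (ii) holds with $\beta_n=\mathbf 1+\theta v$ and with $\beta_j=\mathbf 1$ for $n_1<j<n$.

Let the errors outside column $n$ be independent standard normal. For $i\le N$, put
$$
\xi_i=n_1^{-1/2}\sum_{j\le n_1}v_jz_{i,j},\qquad z_{i,n}=\frac{\eta\xi_i+\xi_i'}{\sqrt2}.
$$
Here the $\xi_i'$ are further independent standard normals, and $\eta$ is a single independent uniform sign.

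All errors are marginally standard normal, and they are pairwise uncorrelated because $E\eta=0$. The operator norm condition holds because, apart from one column of norm $O_P(\sqrt D)$, the errors are independent Gaussians. Condition (iii) holds with $\varphi=1$. Also $E(z_{i,n}^2\mid\mathcal F_{i,n_1})=(\xi_i^2+1)/2$, so $E\bar V\le2$.

Now place a prior on the parameters, with $\theta$ uniform and $u_1,\dots,u_N$ independent standard normal. Since $\log D=o(\sqrt{n_1})$, all $a_{i,j}$ lie in $[1,3]$ with probability tending to one.

For the row part of (ii), take $w_i^*=b_0+b_1\operatorname{sign}(u_i)$, where $(b_0,b_1)$ solves
$$
\frac1N\sum_iw_i^*=\frac1N\sum_iw_i^*u_i=1.
$$
By the law of large numbers, a solution exists with probability tending to one and converges in probability to $(1,1/E|u_1|)$. As $1/E|u_1|<2$, conditions (i) and (ii) hold with prior probability $1-o(1)$.

Given $(\theta,\eta)$, with $u$ integrated out, the past rows are independent Gaussian vectors. Their means and covariances depend on $(\theta,\eta)$ only through
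$$
\operatorname{cov}(\hat c_{i,j},\hat c_{i,n})=v_j\Big(\theta\Delta^2+\frac\eta{\sqrt{2n_1}}\Big)=v_j\Delta^2(\theta+\eta),\qquad j\le n_1.
$$
Today's morning is independent of these rows, and its law does not depend on $(\theta,\eta)$.

On the event $\eta=-\theta$, which has probability $1/2$, the data are therefore independent of the uniform sign $\theta$. The target is $a_{D,n}=2+\theta\Delta$, so every predictor has loss at least $\Delta$ with joint probability at least $1/4$. Discarding the values of $u$ for which (i) or (ii) fails changes this probability by $o(1)$. Hence some fixed $(\theta,u)$ in the class has $P\{\mathcal L(\tilde c)\ge\Delta\}\ge1/4-o(1)$. ∎
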